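# Randomly Initialized Recurrent Networks Scramble Typical Inputs for Exponentially Long Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts that a wide recurrent network with random weights is chaotic once its gain exceeds one. The prediction sends the width $N$ to infinity before time. It therefore says nothing about a given network after $N$ steps, when a single trajectory has revealed the whole weight matrix. We prove that the prediction holds for $e^{cN}$ steps in the noise-free network $x\mapsto\tanh(Wx)$ with Gaussian weights, at every gain above one, including He initialization. With probability $1-e^{-cN}$, throughout this period, the preactivations of a typical input look like Gaussian white noise, the top $cN$ finite-time Lyapunov exponents are close to the mean-field exponent, and the trajectory is nearly orthogonal to its own past and to the trajectory of a nearby input. The exponential time scale is optimal. The proof shows that the network keeps expanding a disc of dimension proportional to $N$, and that this expansion replaces the randomness which the weights no longer provide.

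## 1 Introduction

A recurrent neural network (RNN) applies one layer repeatedly, so an untrained RNN is a dynamical system drawn at random. Chatziafratis, Panageas, Sanford and Stavroulakis (2022) proved that such a system is Li–Yorke chaotic with constant probability when its state is a single number. Their witness of chaos, a point of period 3, does not work in higher dimensions, and they left that case open.

For networks with $N\gg1$ neurons there is a precise prediction. Dynamical mean-field theory (Sompolinsky et al., 1988; Molgedey et al., 1992) treats the input to each neuron as a Gaussian process. It yields a threshold for chaos, the statistics of the chaotic state and its Lyapunov exponent. We ask:

> *Does one finite network, with fixed weights and no noise, behave as mean-field theory predicts, and for how long?*

We show that it does so for a time exponential in $N$, which is the longest possible order.

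### 1.1 Two Motivating Difficulties

**Chaos on Typical Inputs.** A scrambled set can have measure zero. Even positive topological entropy allows almost every input to settle quickly on a stable cycle. Explaining what is seen in experiments requires following typical inputs. This is a well-known difficulty for deterministic systems without uniform hyperbolicity, and it is often bypassed by adding noise at every step (Blumenthal et al., 2017).

**Shared Weights.** A feedforward network draws new weights at each layer. In an RNN, each step reveals the weight matrix $W$ in one more direction, and conditioning arguments use the directions not yet revealed. After $N$ steps there are none left.

## 2 Our Main Results

On $\mathbb R^N$ we use the normalized inner product $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ and its norm $|x|$. Scalar functions act entrywise.

**Definition 2.1 (RNN Model).** Let $\phi\in C^2(\mathbb R)$ be odd and strictly concave on $[0,\infty)$, with $|\phi|\le1$, $\phi'(0)=1$ and $\phi''$ bounded. The main example is $\tanh$. Let $W$ be an $N\times N$ matrix with independent $\mathcal N(0,g^2/N)$ entries. The network is $F(x)=\phi(Wx)$, with states $x_t=F^t(x_0)$ and preactivations $h_t=Wx_t$. He initialization is $g=\sqrt2$.

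**Definition 2.2 (Mean-Field Constants).** For $g>1$, define $q>0$ and $\lambda$ by
$$q=\mathbb E\,\phi(Z)^2,\qquad \lambda=\tfrac12\log\big(g^2\,\mathbb E\,\phi'(Z)^2\big),\qquad Z\sim\mathcal N(0,g^2q).$$

We recall in Section 3 that $q$ is unique and $\lambda>0$.

**Theorem 2.3 (Exponentially Long Chaos).** Fix $g>1$, $k\ge1$ and $\varepsilon\in(0,1)$. There is $c_*>0$ such that the following holds for large $N$. Let $x_0=x_*+\sigma\xi$, where $x_*$ is deterministic, $|x_*|\le1$, $\sigma\in[\varepsilon,1]$ and $\xi\sim\mathcal N(0,I_N)$. Let $(y_t)$ be any random vectors of norm at most $1$ such that $(W,(y_t))$ is independent of $\xi$. With probability at least $1-e^{-c_*N}$, simultaneously for all $1/c_*\le t\le e^{c_*N}$:

1. *(Gaussian statistics)* The empirical law of $(h_{t,i},\dots,h_{t+k-1,i})_{i\le N}$ is within 2-Wasserstein distance $\varepsilon$ of $\mathcal N(0,g^2qI_k)$.
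2. *(Extensive instability)* Each of the $\lfloor c_*N\rfloor$ largest singular values of $DF^t(x_0)$ lies in $[e^{(\lambda-\varepsilon)t},e^{(\lambda+\varepsilon)t}]$.
3. *(No returns)* $\big||x_t|^2-q\big|\le\varepsilon$, and $|\langle x_s,x_t\rangle|\le\varepsilon$ for all $1\le s<t$.
4. *(Unpredictability)* $|\langle x_t,y_t\rangle|\le\varepsilon$.

Part 4 says that an observer who knows $W$ and $x_*$ exactly cannot predict the state at any of these times.

Scrambling consists of separations and close encounters. The theorem determines the order of the probability of an encounter.

**Corollary 2.4 (The Exponential Scale Is Sharp).** Let $\varepsilon<q/3$.

- Part 3 fails for every trajectory by time $1/c_*+(3/\varepsilon)^N+1$.
- Let $x_0'$ be an independent copy of $x_0$. The probability that $|x_t-x_t'|\le\varepsilon$ for some $t\in[1/c_*,e^{c_*N}]$ is at most $e^{-c_*N}$. At each single $t\ge1$ it is at least $(\varepsilon/3)^N$.

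*Proof.* Divide $[-1,1]^N$ into at most $(3/\varepsilon)^N$ cubes of diameter at most $\varepsilon$. The first claim is the pigeonhole principle. In the second, the upper bound follows from parts 3 and 4 with $y_t=x_t'$. The lower bound is Cauchy–Schwarz, since $x_t$ and $x'_t$ are independent and identically distributed given $W$. ∎

We do not optimize $c_*$. We make no claim about parts 1 and 2 as $t\to\infty$ at fixed $N$.

**Techniques.** We follow a disc of inputs of dimension $d=\Theta(N)$. While the disc expands, its small pieces are nearly flat, so each piece can be described with $O(Nd)$ bits, however long its history. A regularity lemma shows that on the near future of any such piece, $W$ acts like a Gaussian matrix plus a correction of squared Frobenius norm $O(d)$. The piece contains exponentially many nearly orthogonal trajectories, and the correction can disturb only an exponentially small fraction of them.

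Several ingredients have precedents. The conditioning step is that of Bolthausen (2014), and the uniformity over a subspace follows Milman's (1971) proof of Dvoretzky's theorem. The regularity lemma is in the spirit of presampling for random oracles (Unruh, 2007). The packing lemma adapts the Bassalygo–Elias averaging argument from coding theory. Following expanding discs is standard in smooth dynamics (Alves et al., 2000). Splitting $\phi$ into a stable linear part and a remainder also underlies the linear equivalence of Clark (2026b).

### 2.1 Further Related Works

Rigorous mean-field limits on bounded time intervals include Moynot and Samuelides (2002); see Touboul (2026) for a survey and universality results. For iterations with a fixed Gaussian matrix, Rush and Venkataramanan (2018) reach $o(\log N/\log\log N)$ steps and Reeves (2025) reaches $o(\log N)$. Li and Wei (2022) reach $N/\mathrm{polylog}\,N$ steps for particular message-passing algorithms.

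Sompolinsky et al. (1988) argued that the number of positive Lyapunov exponents is proportional to $N$. Engelken et al. (2023) confirmed this numerically. Clark (2026a) computes the whole spectrum by a cavity method, assuming an ergodic invariant measure and an exchange of limits. Part 2 of Theorem 2.3 proves extensivity for typical inputs up to exponential times.

## 3 Preliminaries

**Parameters.** We may assume $k\ge4$. Put $\gamma=\min(\lambda,\varepsilon)/100$. For a small $\delta>0$ set
$$L=\lceil\log^2(1/\delta)\rceil,\quad T=L^4,\quad K=L^{10},\quad \omega=\delta^3,$$
$$\rho=e^{-2\lambda T/3},\quad\eta=e^{-T^2},\quad d=\lfloor\omega^7N\rfloor .$$
We first take $\delta$ small and then $N$ large. Only $d$ grows with $N$.

Constants $C,c>0$ depend only on $\phi,g,k,\varepsilon$, and $A$ stands for $e^{CL^3}$. All three may change from line to line. Thus $L^C\ll\delta^{-c}$, $\delta^{-C}\ll e^{cL}$ and $A\ll e^{cT}$. *Overwhelming probability* means at least $1-e^{-c(\delta)N}$. We write $e^{\lambda\pm\gamma}$ for a number in $[e^{\lambda-\gamma},e^{\lambda+\gamma}]$.

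**Notation.** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\odot$ is the entrywise product. A vector is *sparse* if it has at most $N/T$ nonzero entries. Let $[y]$ be the norm of the restriction of $y$ to its $\lfloor N/T\rfloor$ largest entries in absolute value. The other entries are at most $\sqrt T|y|$.

A *multiplier* is a vector in $[0,1]^N$. An example is the entrywise divided difference $\phi[h,h']$, which equals $\phi'(h)$ when $h=h'$. For a sequence $p$ of multipliers, put
$$\Phi_p(s,t)=\mathrm{diag}(p_{t-1})W\cdots\mathrm{diag}(p_s)W .$$

**Mean-Field Maps.** Let $V(v)=\mathbb E\,\phi(\mathcal N(0,g^2v))^2$. This function increases, and by concavity $V(v)/v$ decreases strictly from $g^2$ to $0$. So $q$ is unique and attracts $(0,\infty)$. Also $V'(q)=\mathbb E[Z\phi(Z)\phi'(Z)]/q\in(0,1)$.

Put $\alpha=\mathbb E\,\phi'(Z)$ and $\psi(z)=\phi(z)-\alpha z$. Let $b_j$ be the normalized Hermite coefficients of $\phi(Z)/\sqrt q$. Only odd $j$ occur, and
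$$\textstyle\sum b_j^2=1,\qquad b_1=g\alpha,\qquad \sum jb_j^2=e^{2\lambda}.$$
Since $\phi$ is not linear, $g\alpha<1$ and $\lambda>0$. If two jointly Gaussian copies of $Z$ have correlation $r$, their images under $\phi$ have correlation $\mathcal C(r)=\sum b_j^2r^j$, and
$$|\mathcal C(r)|\le|r|-c|r|(1-r^2).\tag{1}$$

For tangent vectors, let $|x|^2=q$ and write $w=w^\parallel x/|x|+w^\perp$ with $w^\perp\perp x$. Let $(Z,Y)$ be Gaussian with covariance $g^2$ times the Gram matrix of $(x,w)$. Passing from $(x,w)$ to the pair $(\phi(Z),\phi'(Z)Y)$ in $L^2$ acts by
$$w^\parallel\mapsto V'(q)\,w^\parallel,\qquad |w^\perp|^2\mapsto e^{2\lambda}|w^\perp|^2+c_1(w^\parallel)^2 .\tag{2}$$
Here $c_1>0$, because $z\phi'(z)$ is not a multiple of $\phi(z)$.

**Gaussian Maps.** A linear map $\Gamma$ is *$\nu$-Gaussian* on a set if, for all $y_1,\dots,y_k$ in the set, the empirical law of $((\Gamma y_1)_i,\dots,(\Gamma y_k)_i)_{i\le N}$ is within 2-Wasserstein distance $\nu$ of $\mathcal N\big(0,(g^2\langle y_j,y_l\rangle)_{j,l}\big)$. For a subspace, the set is its unit ball.

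For vectors of bounded norm, an optimal coupling and Hölder's inequality give three facts. The average of a product of two Lipschitz functions is within $C\nu$ of its Gaussian value. If factors $f(\Gamma y_j)\odot\Gamma y_l$ with $f$ bounded and Lipschitz are also allowed, the error is $C\sqrt\nu$. Finally,
$$|b\odot\Gamma y|\le C(\nu+|b|^{1/2})\ \text{ if }\|b\|_\infty\le C,\qquad\text{so}\qquad[\Gamma y]\le C(\nu+1/L).\tag{3}$$

**Powers of $W$.** Bai and Yin (1986) proved that $\limsup_N\|W^\ell\|\le(\ell+1)g^\ell$ almost surely, for each fixed $\ell$. Choose $\ell$ with $(\ell+1)(g\alpha)^\ell<1/4$. By Gaussian isoperimetry, with overwhelming probability $W$ is within any fixed Frobenius distance of a matrix $W'$ with $\|W'\|\le2.5g$ and $\|(\alpha W')^\ell\|\le1/4$. So we may assume, for a constant $\kappa<1$, that
$$\|W\|\le3g,\qquad\|(\alpha W)^j\|\le C\kappa^j\quad(j\ge0).\tag{4}$$

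## 4 Reusing the Weights

### 4.1 A Regularity Lemma

A *program* is a finite sequence of vectors, called queries, each a Borel function of the images under $W$ of the earlier ones. Apply Gram–Schmidt, inserting a new direction whenever a query is redundant. This gives orthonormal vectors $e_1,\dots,e_m$ whose span contains the queries. By successive conditioning, $We_1,\dots,We_m$ are independent $\mathcal N(0,g^2I_N)$ vectors.

Split the coordinates into at most $2\omega^{-4}$ blocks of size at most $\omega^4N$. Let $\mathcal T$ be the union of $\frac12$-nets of the unit spheres of the blocks. Every matrix $X$ satisfies
$$\|X\|\le C\omega^{-2}\max_{w\in\mathcal T}|Xw|.\tag{5}$$

Let $H$ be a subspace of dimension $d+1$, and let $H_\eta$ be an $\eta$-net of its ball of radius $5$. The *library* of $H$ consists of all programs of the following form, with every choice fixed in advance.

- Choose $\tilde x_0,\tilde x_0'\in H_\eta$, and query their orbits $\tilde x_s,\tilde x_s'$ under $F$ for $s\le2T$.
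- Choose a starting time and a starting vector in $H_\eta\cup\mathcal T$, and query the sequence $\tilde w_{s+1}=\tilde p_s\odot W\tilde w_s$ up to time $2T$. Here $\tilde p_s$ is $\phi[W\tilde x_s,W\tilde x_s']$ with at most $e^{-L^2}N$ chosen entries overwritten by chosen values in $\eta\mathbb Z\cap[0,1]$.

A library has at most $\exp\big(C(dT^2+\omega^4N+T^3e^{-L^2}N)\big)\le e^{\omega^3N}$ programs. By Chebyshev's inequality, for any multipliers $p_s$ the overwritten entries can be chosen so that
$$\|\tilde p_s-p_s\|_\infty\le e^{L^2}\,\big|p_s-\phi[W\tilde x_s,W\tilde x_s']\big|+\eta.\tag{6}$$
A vector is *covered* by a library if it has norm at most $5g$ and lies within $\omega$ of the span of the queries of one of its programs.

Fix a deterministic family $\mathcal H$ of at most $e^{L^9dN}$ subspaces of dimension $d+1$, such that the unit sphere of every subspace of dimension at most $d+1$ lies within $\eta$ of a member. An operator-norm net of $N\times(d+1)$ matrices provides one.

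**Lemma 4.1 (Regularity).** With overwhelming probability, for every $H\in\mathcal H$ there is a decomposition $W=\Gamma+\Delta$ such that:

(a) $\|\Delta\|\le C$ and $\|\Delta\|_F^2\le Kd$;

(b) $\Gamma$ is $C\omega$-Gaussian on the vectors covered by the library of $H$;

(c) $[\Delta(\alpha W)^jy]\le C\kappa^j|y|/L$ for all sparse $y$ and $j\le T$.

For any one deterministic $H$, with overwhelming probability we may take $\Delta=0$.

*Proof.* We start with a concentration estimate. Let $Y'$ be a deterministic matrix, possibly empty, representing an $\omega$-Gaussian map in an orthonormal basis. Append independent $\mathcal N(0,g^2I_N)$ columns $Y$, with at most $\omega^3N$ columns in all.

For a fixed $k$-tuple of coefficient vectors, the Wasserstein distance associated with $[Y',Y]$ is a $C/\sqrt N$-Lipschitz function of $Y$. Its mean is at most $\omega+o(1)$: match the rows of the deterministic part optimally with an independent Gaussian sample. The mean is $o(1)$ if $Y'$ is empty. Apply Gaussian concentration on a net of $(C/\omega)^{k\omega^3N}$ tuples, and extend from the net using the standard bound on $\|Y\|$. We find, for $\omega\le\nu\le1$, that $[Y',Y]$ is $3\nu$-Gaussian except with probability $e^{-c\nu^2N}$. Likewise, $Y$ alone is $\omega$-Gaussian with probability at least $\frac12$.

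A *round* is one of the following:

- $k$ programs from a library, with tolerance $\nu=\omega$;
- the program $y,Wy,\dots,W^Ty$, with tolerance $\nu=1/L$, where $y$ belongs to a fixed $\frac12$-net of the unit sphere of some coordinate subspace of dimension $\lfloor N/T\rfloor$.

Given the library, there are at most $e^{k\nu^3N}$ rounds of tolerance $\nu$. A *run* is a sequence of rounds for one $H\in\mathcal H$ whose weight $\sum\nu^3$ is at most $L^9d+1$. There are at most $e^{CL^9dN}$ runs. Each has at most $\omega^3N$ queries.

Fix a run, and let $U_j$ be the Gram–Schmidt span after $j$ rounds. Define $\Gamma_j$ to equal $W$ on $U_j^\perp$. On $U_j$, let it be a nearest $\omega$-Gaussian map to $W$ in Frobenius norm, chosen measurably. By Gaussian isoperimetry,
$$\Pr\big[\|W-\Gamma_j\|_F^2>Kd\big]\le e^{-cKdN}.$$
So with overwhelming probability this happens in no run.

Call round $j+1$ *surprising* if $\Gamma_j$ is not $3\nu$-Gaussian on $U_{j+1}$. Given the earlier rounds, this has probability at most $e^{-c\nu^2N}\le e^{-cL\nu^3N}$. A run of weight at least $L^9d$ therefore consists entirely of surprising rounds with probability at most $e^{-cL^{10}dN}$. With overwhelming probability there is no such run.

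Now fix $H$, and append surprising rounds for as long as possible. The process stops at weight below $L^9d$, say after $j$ rounds. Put $\Gamma=\Gamma_j$. Then (a) holds, since an $\omega$-Gaussian map has bounded norm. No further round is surprising, which gives (b).

Since $\Gamma_0=W$, a union bound over first rounds shows that $W$ itself is $3\nu$-Gaussian on every round of the second kind, and on every round of one fixed library. This proves the last assertion. For (c), apply (3) to both $W$ and $\Gamma$ on rounds of the second kind, use (4), and extend from the nets. ∎

Fix such a decomposition for the rest of this section. Everything that follows in the section is deterministic.

### 4.2 Nearly Orthogonal Vectors Avoid the Correction

Let $\beta_i$ be the squared norm of the functional $y\mapsto(\Delta y)_i$. The average of the $\beta_i$ is $\|\Delta\|_F^2$. Let $Q$ be the projection onto the coordinates with $\beta_i\le L^{14}d$. It discards at most $N/T$ coordinates.

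**Lemma 4.2 (Packing).** Let $\delta^3\le\theta\le\delta$. Suppose that $|v^a|\le C$, and $|\langle v^a,v^b\rangle|\le C\theta$ for $a\ne b$. Let $\|X\|\le C$ and $\|X\|_F^2\le CKd$. Then all but $e^{3d}$ indices $a$ satisfy
$$|Xv^a|\le K\sqrt\theta,\qquad\sup_{|y|\le1}\big|X\big(v^a\odot Q\sin(\Delta y/L^7)\big)\big|\le K\sqrt\theta .$$

*Proof.* A sum of $m$ of the $v^a$ has squared norm at most $Cm+C\theta m^2$. So for a suitable constant $C_1$ and any vector $f$, at most $C/\theta$ indices have
$$\Xi_a:=\langle v^a,f\rangle-C_1\sqrt\theta\,|f|>0 .$$
Let $\zeta,\zeta'$ be independent standard Gaussian vectors for the inner product $\langle\cdot,\cdot\rangle$. Take $f=X^\top\zeta\odot Q\chi$, where
$$\chi_i=e^{\beta_i/(2L^{14}d)}\sin\frac{(\Delta\zeta')_i}{L^7\sqrt d}.$$
Note that $\|Q\chi\|_\infty\le2$.

Suppose $a$ violates the second bound. Choose $|y|\le1$ and a unit vector $e$ with $\langle e,X(v^a\odot Q\sin(\Delta y/L^7))\rangle>K\sqrt\theta$. Shift $\zeta$ by $\sqrt d\,e$ and $\zeta'$ by $\sqrt d\,y$. Under the shifted law $\mathbb E\chi=\sin(\Delta y/L^7)$, so
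$$\mathbb E\langle v^a,f\rangle\ge K\sqrt{\theta d},\qquad\mathbb E|f|^2\le CKd .$$
Hence $\mathbb E\,\Xi_a\ge\sqrt{\theta Kd}$ and $\mathbb E\,\Xi_a^2\le CKd$, which gives $\Pr[\Xi_a>0]\ge c\theta$.

The density of the shift has second moment at most $e^{2d}$. By Cauchy–Schwarz, $\Pr[\Xi_a>0]\ge c\theta^2e^{-2d}$ under the original law. Summing over $a$, there are at most $C\theta^{-3}e^{2d}$ violators. The first bound is proved in the same way with $f=X^\top\zeta$. ∎

### 4.3 Errors Contract

**Lemma 4.3.** Suppose that $|y_0|\le C$ and $y_{s+1}=\alpha Wy_s+e_s+f_s$ for at most $T$ steps. Suppose that, for some $\mu\ge0$,

- $|\Delta(\alpha W)^je_s|\le C\kappa^j(\mu+|\Delta y_s|/L)$ for $j\le T$;
- $f_s$ is a sum of boundedly many sparse vectors of norm at most $C([\Delta y_s]+\mu)$.

Then $|\Delta y_s|\le CL(\mu+e^{-cs})$.

*Proof.* Unroll the recursion. By (4) and Lemma 4.1(c),
$$|\Delta y_s|\le C\kappa^s+C\sum_{j<s}\kappa^{s-j}\big(\mu+|\Delta y_j|/L+[\Delta y_j]\big),$$
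$$[\Delta y_s]\le C\kappa^s+C\sum_{j<s}\kappa^{s-j}\big(\mu+|\Delta y_j|/L+[\Delta y_j]/L\big).$$
So $m_s=|\Delta y_s|/\sqrt L+[\Delta y_s]$ satisfies $m_s\le C\kappa^s+C\sum_{j<s}\kappa^{s-j}(\mu+m_j/\sqrt L)$. As $L$ is large, induction gives $m_s\le C(\mu+\kappa^{s/2})$. ∎

Let $P$ project onto the right singular vectors of $\Delta$ with singular value at least $\delta^{5/4}$. For $j\le T$, the matrices
$$\kappa^{-j}\Delta(\alpha W)^j,\qquad\kappa^{-j}\delta^{5/4}P(\alpha W)^j$$
satisfy the hypotheses of Lemma 4.2. Call them *test matrices*.

A *segment* is a piece of orbit $(x_s)$ of length at most $T$ whose states are covered and satisfy $\big||x_s|^2-q\big|\le\delta$. Write $z_s=\Gamma x_s$. The segment is *ordinary* if, for all its times $s$, all test matrices $X$, all covered $w$ and all $|y|\le1$,
$$|Xx_s|\le K\delta^{1/2},\qquad|X\psi(z_s)|\le K\delta^{3/2},\qquad|X(\psi'(z_s)\odot\Gamma w)|\le K\delta^{1/2},$$
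$$\big|X\big(\psi'(z_s)\odot Q\sin(\Delta y/L^7)\big)\big|\le K\delta .$$
If $\Delta=0$, every segment is ordinary.

**Proposition 4.4.**

(a) Consider a family of segments with $|\langle x_s^a,x_s^b\rangle|\le\delta$ for all $s$ and $a\ne b$. All but $e^{4d}$ of them are ordinary.

(b) On an ordinary segment, $|\Delta x_s|\le\delta^{6/5}$ after the first $2L$ steps.

(c) Let an ordinary segment contain the times $\tau-L,\dots,\tau$. At these times suppose that $w_{s+1}=p_s\odot Ww_s$, that the multipliers satisfy $|p_s-\phi'(Wx_s)|\le C\delta^{1/3}$, and that $w_s$ is covered. If $|w_\tau|=1$, then $|w_{\tau+1}|=e^{\lambda\pm\gamma}$.

*Proof.* (a) The Hermite expansion of $\psi(Z)$ starts in degree 3, and that of $\psi'(Z)$ starts in degree 2. Changing the variance by $O(\delta)$ changes the coefficients by $O(\delta)$. Lemma 4.1(b) therefore gives, for $a\ne b$,
$$|\langle\psi(z_s^a),\psi(z_s^b)\rangle|\le C\delta^3,\qquad|\langle\psi'(z_s^a),\psi'(z_s^b)\rangle|\le C\delta^2 .$$
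For any covered $w^a,w^b$ we also have
$$|\langle\psi'(z_s^a)\odot\Gamma w^a,\ \psi'(z_s^b)\odot\Gamma w^b\rangle|\le C\delta .$$
Indeed, up to $O(\delta+\sqrt\omega)$ this inner product is $\mathbb E[\psi'(Z)\psi'(Z')YY']$, where $Z,Z'$ are independent $\mathcal N(0,g^2q)$ variables and all four are jointly Gaussian. The expectation vanishes, since $\psi'(Z)\psi'(Z')$ is orthogonal to quadratic polynomials.

Now apply Lemma 4.2 for each $s$ and $X$. For the third condition, choose a witness $w^a$ for each violating index.

(b) We first show that for every vector $y$ there is a decomposition
$$\psi'(z_s)\odot\Delta y=e+f,\qquad|Xe|\le L^C\delta|y|+C|\Delta y|/L\ \text{ for all test matrices }X,\tag{7}$$
where $f$ is a sum of two sparse vectors of norm at most $C[\Delta y]$. Assume $|y|=1$, and compare $\Delta y$ with $L^7Q\sin(\Delta y/L^7)$. On the coordinates discarded by $Q$, and on the $\lfloor N/T\rfloor$ largest entries of $\Delta y$, they differ by at most $2|(\Delta y)_i|$. Elsewhere they differ by at most $|(\Delta y)_i|^3/L^{14}\le|(\Delta y)_i|/L$. The last condition in the definition of ordinary now gives (7).

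Next, $x_{s+1}=\alpha Wx_s+\psi(z_s+\Delta x_s)$ and $|\Delta x_s|\le K\sqrt\delta$. Unrolling $L$ steps gives
$$|Px_s|\le C\big(\kappa^L+K\delta^{3/2-5/4}+K\sqrt\delta\big)\le CK\delta^{1/4}$$
after the first $L$ steps. For these times expand
$$\psi(z_s+\Delta x_s)=\psi(z_s)+\psi'(z_s)\odot\Delta x_s+R_s,\qquad|R_{s,i}|\le C\min\big(|(\Delta x_s)_i|,(\Delta x_s)_i^2\big).$$
On the $\lfloor N/T\rfloor$ largest entries of $\Delta x_s$, the remainder has norm at most $C[\Delta x_s]$. On the rest it has norm at most $C\sqrt T|\Delta x_s|^2\le|\Delta x_s|/L$. For the linear term, apply (7) with $y=Px_s$, noting that $|\Delta x_s-\Delta Px_s|\le C\delta^{5/4}$. Lemma 4.3 then applies with $\mu=L^C\delta^{5/4}$, and (b) follows.

(c) Write
$$w_{s+1}=\alpha Ww_s+\psi'(z_s)\odot\Gamma w_s+\psi'(z_s)\odot\Delta w_s+b_s\odot(\Gamma w_s+\Delta w_s),$$
where $b_s=p_s-\phi'(z_s)$ has norm at most $C\delta^{1/3}$. By (3), the last term is a vector of norm at most $C\delta^{1/6}$ plus a sparse vector of norm at most $C[\Delta w_s]$. By (7), Lemma 4.3 applies with $\mu=C\delta^{1/6}$.

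So $|\Delta w_s|\le\delta^{1/7}$ for $\tau-L/2\le s\le\tau$. At these times $w_s^\parallel$ and $|w_s^\perp|^2$ follow (2) with error $C\delta^{1/7}$. Since $V'(q)<1$, we get $|w_\tau^\parallel|\le C\delta^{1/7}$. Therefore $|w_{\tau+1}|^2=e^{2\lambda}+O(\delta^{1/7})$. ∎

## 5 Persistence of Chaos

Let $E$ be the span of the first $d$ coordinates, and let $\Omega=\{u\in E:|u|\le2\}$. Normalize volume on $E$ so that the unit ball has volume 1. Fix $a_0\in E^\perp$ with $\varepsilon/2\le|a_0|\le3$, and put
$$x_t(u)=F^t(a_0+u),\qquad h_t(u)=Wx_t(u),\qquad p_s(u,u')=\phi[h_s(u),h_s(u')].$$
Let $M_t(u):E\to\mathbb R^N$ be the derivative of $x_t$, and let $J_t(u)$ be the product of its singular values. Note that
$$x_t(u)-x_t(u')=\Phi_{p(u,u')}(0,t)(u-u').$$
We work on the event of Lemma 4.1, including its last assertion for $H=\mathrm{span}(a_0,E)$.

### 5.1 The Rules

A pair $(u,u')$, where $u=u'$ is allowed, *obeys the rules at step $s$* if the following hold.

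**(R1)** $W$ is $\delta^{1.1}$-Gaussian on $\{x_\tau(u),x_\tau(u'):\max(0,s-T/6)\le\tau\le s\}$.

**(R2)** Suppose that $|x_\tau(u)-x_\tau(u')|\le\delta^{1/3}$ for all $\tau\le s$. Then for each nonzero $w\in E$, the vectors $w_\tau=\Phi_{p(u,u')}(0,\tau)w$ satisfy $|w_{s+1}|\ge c_0|w_s|$. If $s\ge2L$, they satisfy $|w_{s+1}|=e^{\lambda\pm\gamma}|w_s|$. Here $c_0>0$ is a constant, fixed below.

**(R3)** If $s\ge L^2+L$, then $\|\Phi_p(s+1-L^2,s+1)\|\le e^{(\lambda+2\gamma)L^2}$ for all multipliers with $|p_\tau-\phi'(h_\tau(u))|\le e^{-L^3}$.

Suppose that $(u,u)$ obeys the rules at all steps before $t$. By (R1), $|x_s|^2$ follows the map $V$ with error $C\delta^{1.1}$, so
$$\big||x_s(u)|^2-q\big|\le C\delta^{1.1}\qquad(L\le s\le t).\tag{8}$$
For $s\le\tau\le t$ and multipliers as in (R3), the other two rules give
$$|M_\tau(u)w|\ge A^{-1}e^{(\lambda-\gamma)(\tau-s)}|M_s(u)w|,\qquad\|\Phi_p(s,\tau)\|\le Ae^{(\lambda+2\gamma)(\tau-s)}.\tag{9}$$

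We measure the closeness of two histories by
$$S_n(u,u')=\max_{s\le n}e^{\lambda(n-s)/3}\|h_s(u)-h_s(u')\|_\infty ,$$
which is nondecreasing in $n$. A pair is *tracked at step $s$* if $s<2T$ or $S_{s-T}(u,u')\le\rho$.

The next lemma says that an expanding disc consists of few flat pieces. Its proof is in Appendix A.

**Lemma 5.1 (Flat Patches).** Let $n\ge1$. Let $G\subset\Omega$ be compact, and suppose its points satisfy (9) up to time $n$. There is a finite set $\mathcal Z\subset G$ such that every point of $G$ is within $S_n$-distance $\rho$ of $\mathcal Z$, and
$$\sum_{u_0\in\mathcal Z}J_n(u_0)^{-1}\le(A/\rho)^d.\tag{10}$$
For $u_0\in\mathcal Z$, define the *patch* $\Pi=\{u\in G:S_n(u,u_0)\le2\rho\}$ and the norm $\|w\|_0=|M_n(u_0)w|$. Then for $u,u'\in\Pi$ and $w\in E$:

(a) $|\Phi_{p(u,u')}(0,n)w-M_n(u_0)w|\le A\rho\|w\|_0$;

(b) $\|u-u_0\|_0\le3\rho$, and $|x_s(u)-x_s(u')|\le A\|u-u'\|_0$ for $s\le n$;

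(c) $\Pi$ is a union of at most $A^d$ *cells* of $S_n$-diameter at most $\rho$.

A $\|\cdot\|_0$-ball of radius $r$ has volume $r^d/J_n(u_0)$.

### 5.2 The Induction

**Theorem 5.2.** There are compact sets $\Omega=G_0\supset G_1\supset\cdots$ with
$$\mathrm{vol}(G_t\setminus G_{t+1})\le e^{-\lambda Td/20}\quad\text{for every }t,$$
such that each pair in $G_t$ obeys the rules at every step $s<t$ at which it is tracked.

*Proof sketch.* There are three obstacles.

1. *(Dependence)* The current states depend on all of $W$. But they came from flat patches $T$ steps earlier, and Lemma 4.1 holds for all flat patches at once.
2. *(Exceptional trajectories)* The correction $\Delta$ may trap some trajectories. The earlier rules make distant points of a cell nearly orthogonal, so the exceptions lie in few small clusters.
3. *(Accumulation of errors)* Correlations of size $\delta$ lead to errors of size $\delta^{6/5}$, so accuracy does not degrade with time.

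*Proof.* **The first $2T$ steps.** Put $G_t=\Omega$ for $t\le2T$. Use the library of $\mathrm{span}(a_0,E)$, for which $\Delta=0$. Rounding the initial data changes orbits by at most $e^{CT}\eta$. So all states are covered, and (R1) and (8) hold.

For (R2), suppose inductively that $|w_s|\ge c_0^s|w_0|$. By (6), a program reproduces $w_s/|w_0|$ with error $e^{CT}\eta$, so $w_s/|w_s|$ is covered. Centered jointly Gaussian variables $Z_1,Y$ with $\mathrm{Var}\,Z_1\le25g^2$ satisfy $\mathbb E[\phi'(Z_1)^2Y^2]\ge c\,\mathbb EY^2$. Together with (3), this gives $|w_{s+1}|\ge c_0|w_s|$ for a suitable $c_0$.

For $s\ge L$, the recursion (2) holds with errors $C\delta^{1/6}|w_s|$ and $C\delta^{1/6}|w_s|^2$. After one step $|w_s^\perp|\ge c|w_s|$. From then on $|w_s^\parallel|/|w_s^\perp|$ decreases geometrically to $O(\delta^{1/6})$. This proves (R2).

For (R3), start a sequence $w_{\tau+1}=p_\tau\odot Ww_\tau$ from a vector of $\mathcal T$ at time $s+1-L^2$. By (6), a program reproduces it with error $e^{CL^2-L^3}$. Let $m_\tau\ge1$ be the running maximum of $|w_\tau|$. After the first $L$ steps there are two cases.

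- If $|w_\tau|<m_\tau/(3g)$, then $m_{\tau+1}=m_\tau$.
- Otherwise Proposition 4.4(c) applies to the sequence divided by $|w_\tau|$, and $m_{\tau+1}\le e^{\lambda+\gamma}m_\tau$.

So $|w_{s+1}|\le(3g)^Le^{(\lambda+\gamma)L^2}$, and (5) gives (R3).

Now let $t\ge2T$ and $n=t-T$. Apply Lemma 5.1 to $G_t$ at time $n$. Every pair in $G_t$ that is tracked at step $t$ lies in some patch. Fix a patch $\Pi$, with center $u_0$.

**Distant points of a cell are nearly orthogonal.** Let $u,u'$ be in one cell, and let $b\in\{0.75,0.95\}$. We claim that
$$\|u-u'\|_0\ge e^{-b\lambda T}\ \Longrightarrow\ |\langle x_s(u),x_s(u')\rangle|\le\delta\quad\text{for }n+(b+0.02)T\le s\le t.\tag{11}$$
The pair obeys the rules at all steps before $t$. By Lemma 5.1, its distance is at most $A\rho$ up to time $n$, and at least $\frac12e^{-b\lambda T}$ at time $n$. By (R2), the distance first exceeds $\delta^{1/3}$ before time $n+(b+0.015)T$. It is then at most $3g\delta^{1/3}$.

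By (8), the normalized correlation $r_s$ of the two states then lies in $[0,1-\delta^{2/3}/3]$. By (R1), $r_{s+1}=\mathcal C(r_s)+O(\delta^{1.1})$. When $\delta/2\le|r_s|\le1-\delta^{2/3}/3$, the drift in (1) dominates this error. So $|r_s|$ falls below $\delta$ within $C\log(1/\delta)$ steps, and it stays there. This proves (11).

**One library covers the patch.** Choose $H\in\mathcal H$ approximating the span of $x_n(u_0)$ and $M_n(u_0)E$. Take its decomposition $W=\Gamma+\Delta$, and start the clock of its programs at time $n$.

By Lemma 5.1(a,b), each $x_n(u)$ with $u\in\Pi$ is within $A\rho^2$ of some $\tilde x_n\in H_\eta$. The difference of the two orbits evolves by divided differences. So (9) applies for as long as this difference is below $ce^{-L^3}$. By induction,
$$|\tilde x_s-x_s(u)|\le A\rho^2e^{(\lambda+2\gamma)T}\le e^{-\lambda T/4}\qquad(n\le s\le t).\tag{12}$$
In particular, these states are covered.

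**Removing the exceptions.** Call $u\in\Pi$ *exceptional* if its segment on $[t-T/5,t]$ is not ordinary. In each cell, take a maximal set of exceptional points at mutual $\|\cdot\|_0$-distance at least $e^{-0.75\lambda T}$. By (11) and Proposition 4.4(a), it has at most $e^{4d}$ elements.

Remove from $G_t$ the open $\|\cdot\|_0$-balls of that radius around these points, for all cells of all patches. Call the remainder $G_{t+1}$. By (10), the removed volume is at most
$$\big(Ae^{-0.75\lambda T}/\rho\big)^d=\big(Ae^{-\lambda T/12}\big)^d\le e^{-\lambda Td/20}.$$

**The remaining pairs obey the rules.** Let $u,u'\in\Pi\cap G_{t+1}$ be tracked at step $t$. Neither is exceptional. Rule (R1) follows from Lemma 4.1(b) and Proposition 4.4(b). Rule (R3) follows from (12) and the running-maximum argument above.

For (R2), assume its hypothesis. Write $p=p(u,u')$ and normalize $|w_n|=1$. By (R2) at earlier steps, $|w_s|$ increases on $[n,t]$ and $|w_t|\ge e^{(\lambda-\gamma)T}$. The distance between the two orbits is at most $\delta^{1/3}e^{-(\lambda-\gamma)(t-s)}$ on this interval. So $p_s$ is within $e^{-L^3}$ of $\phi'(h_s(u))$, except possibly during the last $CL^3$ steps. The upper bound in (9) therefore holds for $p$ on $[n,t]$, with a larger $A$.

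By Lemma 5.1(a), $w_n$ is within $A\rho$ of some $\tilde w_n\in H_\eta$. By (6) and (12), some program has $\|\tilde p_s-p_s\|_\infty\le e^{-\lambda T/5}$. Duhamel's formula and Gronwall's inequality give
$$|\tilde w_s-w_s|\le Ae^{-\lambda T/5}e^{(\lambda+2\gamma)T}\le\omega|w_t|\qquad(n\le s\le t).$$
So the vectors $w_s/|w_t|$ are covered, and Proposition 4.4(c) gives (R2). ∎

### 5.3 Proof of Theorem 2.3

Write $x_0=a_0+u$ with $a_0\in E^\perp$ and $u\in E$. With overwhelming probability, $\varepsilon/2\le|a_0|\le3$ and $u\in\Omega$. Given $a_0$, $W$ and $(y_t)$, the density of $u$ with respect to our volume is at most $(CN/d)^{d/2}\le A^d$.

We may therefore discard $Ce^{2d}$ sets of volume at most $e^{-\lambda Td/30}$ each, at an exponentially small cost in probability. Put $t_*=\lfloor e^d\rfloor$. By Theorem 5.2, we may assume that $u\in G_{t_*}$.

**Part 2.** By (9), for $t\le t_*$, the map $DF^t(x_0)$ has norm at most $Ae^{(\lambda+2\gamma)t}$. It expands every vector of the $d$-dimensional space $E$ by at least $A^{-1}e^{(\lambda-\gamma)t}$. This gives part 2 for $t\ge2T$.

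**Part 4.** Fix $2T\le t\le t_*$ and $|y|\le1$. At most $C/\delta$ vectors of norm at most 1 with pairwise inner products in $[-\delta,\delta]$ can satisfy $|\langle\cdot,y\rangle|>2\sqrt\delta$. By (11), the points of any one cell with $|\langle x_t(u),y\rangle|>2\sqrt\delta$ therefore lie in $C/\delta$ balls of $\|\cdot\|_0$-radius $e^{-0.95\lambda T}$. By (10), the total volume over all cells is at most $e^{-\lambda Td/30}$. Take $y=y_t$.

**Part 3, long lags.** Let $2T\le t\le t_*$ and $1\le s\le t-T/6$. Split each cell into at most $(C\rho e^{0.9\lambda T})^d$ pieces of $\|\cdot\|_0$-diameter at most $e^{-0.9\lambda T}$. By Lemma 5.1(b) and (R2), $x_s$ varies on each piece by at most
$$Ae^{-0.9\lambda T+5(\lambda+\gamma)T/6}\le\delta .$$
Apply the argument for part 4 on each piece, with $y$ one value of $x_s$ there. We obtain $|\langle x_s,x_t\rangle|\le3\sqrt\delta$ outside a set of volume at most $(Ae^{-0.05\lambda T})^d\le e^{-\lambda Td/30}$.

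**Part 3, short lags.** For fixed $x_0$, consider the program $x_0,\dots,x_T$, and let $Y$ be its matrix of independent Gaussian columns. Each $Wx_j$ equals $Yv$ for a bounded $v\in\mathbb R^{T+1}$. For fixed $v$, the quantity $\langle x_0,\phi(Yv)\rangle$ is an average of independent centered terms. Hoeffding's inequality and a net give $|\langle x_0,x_j\rangle|\le\omega$ for $1\le j\le T$, with overwhelming probability.

Fix $1\le j\le T/6$. By the Hermite expansion, applying $\phi$ to two centered Gaussian variables does not increase the absolute value of their correlation, whatever their variances. The norms $|x_s|$ are bounded below. So by (R1), the absolute normalized correlation of $x_s$ and $x_{s+j}$ grows by at most $C\delta^{1.1}$ per step. It is below $\delta$ at $s=L$. From then on (1), (8) and (R1) keep it below $\delta$. Together with (8), this completes part 3.

**Part 1.** By part 3, the Gram matrix of $k$ consecutive states is $qI_k+O(\delta)$. Now apply (R1).

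Taking $c_*$ small enough in terms of $\delta$ finishes the proof. ∎

## Conclusion

Above the critical gain, a random RNN sustains mean-field chaos on typical inputs, without external noise, for a time exponential in its width. The chaos is extensive, and close returns occur only on an exponential time scale. Three questions remain open: the sharp exponential rate, the rest of the Lyapunov spectrum, and whether the time averages of typical trajectories keep their mean-field values forever.

## A Proof of Lemma 5.1

Put $r=\rho e^{-L}$, and define the metric
$$D_n(u,u')=\max_{s\le n}e^{2\lambda(n-s)/3}|x_s(u)-x_s(u')| .$$

**Flatness.** Let $u_0\in G$, and let $u,u'$ be within $S_n$-distance $2\rho$ of it. Write $M_s=M_s(u_0)$ and $p=p(u,u')$. Then $\|p_\tau-\phi'(h_\tau(u_0))\|_\infty\le C\rho e^{-\lambda(n-\tau)/3}$. Duhamel's formula and (9) give, for $s\le n$,
$$|\Phi_p(0,s)w-M_sw|\le A\rho\sum_{\tau<s}e^{(3\gamma-\lambda/3)(s-\tau)}|M_sw|\le A\rho|M_sw| .$$
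This proves (a). Together with (9), it also gives
$$D_n(u,u')\le A\|u-u'\|_0.\tag{13}$$
Since $|x_n(u)-x_n(u_0)|\le\|h_{n-1}(u)-h_{n-1}(u_0)\|_\infty\le2\rho$, part (b) follows.

**Splitting.** We claim that a set of $D_n$-diameter at most $2r$ is a union of at most $e^d$ sets of $S_n$-diameter at most $\rho$. Fix $u_1$ in the set. For $j=0,\dots,n$, round each coordinate of
$$\big(h_{n-j}(u)-h_{n-j}(u_1)\big)\big/\big(\rho e^{-\lambda j/3}\big)$$
to the nearest integer. The resulting integer vector has $\ell^1$ norm at most $\theta_jN$, where $\theta_j=Ce^{-2L-2\lambda j/3}$. There are at most $e^{C\sqrt{\theta_j}N}$ such vectors. The product over $j$ is at most $\exp(Ce^{-L}N)\le e^d$. Points with the same roundings are within $S_n$-distance $\rho$, which proves the claim.

By (b) and (13), a patch is a union of $A^d$ sets of $D_n$-diameter at most $2r$. This proves (c).

**Volume.** We claim that for $u\in G$, the open $D_n$-ball of radius $r/2$ around $u$ in $E$ has volume at least $(\rho/A)^d/J_n(u)$.

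Write $M_s=M_s(u)$. Let $r_0=\rho/A_0$, where $A_0$ is a sufficiently large value of $A$. Take $w$ uniform in the ellipsoid $\{|M_nw|\le r_0\}$, and put $v_s=WM_sw$. Each coordinate of $v_s$ is a linear functional of $M_nw$. By (9), its norm is at most $A\sqrt Ne^{-(\lambda-\gamma)(n-s)}$. Since $M_nw$ is uniform in a $d$-dimensional ball and $N/d\le A$, the fourth moments of these coordinates give
$$\mathbb E\,|v_s\odot v_s|\le Ar_0^2e^{-2(\lambda-\gamma)(n-s)}.$$
By Markov's inequality, at least half of the ellipsoid satisfies
$$\sum_{s\le n}e^{3\lambda(n-s)/2}|v_s\odot v_s|\le Ar_0^2.$$

For such $w$, the error $e_s=x_s(u+w)-x_s(u)-M_sw$ satisfies $e_0=0$ and
$$|e_{s+1}-p_s\odot We_s|\le C|v_s\odot v_s|,\qquad p_s=\phi[h_s(u)+v_s,\ h_s(u+w)].$$
As long as the errors are at most $r_0$, the bound (9) applies to these multipliers. By induction, $|e_s|\le Ar_0^2e^{-3\lambda(n-s)/2}\le r_0$ for all $s\le n$. Hence $D_n(u,u+w)\le Ar_0<r/2$, which proves the claim.

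**Covering.** Choose points $u_1,u_2,\dots$ of $G$ successively. Let $u_j$ minimize $J_n$ among the points of $G$ at $D_n$-distance at least $r$ from the earlier ones. By compactness, the minima exist and the process stops.

The open $D_n$-balls of radius $r/2$ around these points are disjoint and lie in $\{|u|\le3\}$. By the volume bound, $\sum_jJ_n(u_j)^{-1}\le(A/\rho)^d$.

Assign each $u\in G$ to the first $u_j$ with $D_n(u,u_j)<r$. Then $J_n(u)\ge J_n(u_j)$. Split each class into at most $e^d$ sets of $S_n$-diameter at most $\rho$, and let $\mathcal Z$ contain one point from each nonempty set. This set satisfies (10). ∎
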